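\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\matL}{\bm{L}}
\newcommand{\matB}{\bm{B}}

\begin{document}
\title{A Short Proof of the Parallel Scan Bounds in the Tensor Core Unit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Scan in the TCU Model}
\institute{}
\maketitle

\begin{abstract}
Zouzias and McColl showed that, for fixed $s\ge2$, the prefix sums of $n$ numbers can be computed in depth $2\lfloor\log_s n\rfloor$ by $\OO(n/s^2)$ multiplications of $s\times s$ matrices. We give a short proof, valid for every $n\ge s$, from one recursion and one geometric series. As in their analysis, data movement is free. On $p$ tensor core units of latency $\ell$, the recursion takes $\OO(n/p+(s^2+\ell)\log_s n)$ time, which implies their time bound. The hidden constants are independent of $s$ once $n\ge s^2$.
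\end{abstract}

\section{Introduction}\label{sec:intro}

The scan of $\x=[x_1;\dots;x_n]$ is the vector $\y$ of prefix sums $y_i=x_1+\dots+x_i$. We study how to compute it when all arithmetic on the data is done by multiplying small matrices. The setting is the $(s^2,\ell)$-Tensor Core Unit (TCU) model of Chowdhury, Silvestri and Vella~\cite{csv}. Here $s\ge2$ is a fixed integer, and one call to a tensor unit multiplies an $s\times s$ matrix by an $s\times m$ matrix, $m\ge s$, at a cost of $\OO(sm+\ell)$.

The main result of Zouzias and McColl~\cite{zm} is a scan of depth at most $2\lfloor\log_s n\rfloor$ that uses $\OO(n/s^2)$ square multiplications and takes time
\begin{equation}\label{eq:zm}
\OO\bigl(n(1+\ell/s^2)/p+(s^2+\ell)\log_s n\bigr)
\end{equation}
on $p$ units. They first analyse an algorithm, \textsc{MatMulScan}, for lengths that are powers of $s$. Padding to the next power would exceed the depth bound by one, so other lengths need a second construction. It splits the input according to the base-$s$ expansion of $n$, scans the pieces, scans their totals, and adds the results back. Each stage is costed separately. The depth bound comes from overlapping stages, which is argued for sufficiently large $n$.

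We show that the second construction can be replaced by a stopping rule for the usual block recursion. On fewer than $s^2$ inputs, after one round of local scans, every output is a sum of at most $s$ known numbers. One more round therefore finishes the scan if \emph{each output gets a matrix column of its own}. This wastes a factor of $s$, but a single level of recursion has already shrunk the input by that factor.

The resulting proof needs no digit expansion, auxiliary scan, overlapping of stages or scheduling theorem, and it uses no lemma from the literature. It covers every $n\ge s$. This restriction is necessary, since for $1<n<s$ the depth bound would be zero. The proof also removes the term $n\ell/(s^2p)$ from~\eqref{eq:zm}, and lowers the single-unit time for general $n$ from $\OO(n+s\ell\log_s^2n)$ to $\OO(n+\ell\log_s n)$. On powers of $s$ the recursion is \textsc{MatMulScan} itself, so the bounds of~\cite{zm} for that algorithm follow as well.

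We use the following conventions. Vectors are columns indexed from one, and semicolons stack entries. A \emph{round} applies one constant $s\times s$ matrix to a list of columns, each made of at most $s$ already available values and padded below with zeros. Packing the columns $s$ at a time turns a round with $c$ columns into $\lceil c/s\rceil$ independent products of $s\times s$ matrices, which we call \emph{multiplications}. The \emph{depth} is the number of rounds. As in~\cite{zm}, there is no charge for arranging operands or storing results.

\section{Scan of Arbitrary Length in the TCU Model}\label{sec:scan}

We use the two constant $0/1$ matrices of~\cite{zm}, which act by
\begin{align*}
\matL_s[a_1;\dots;a_s]&=[a_1;\ a_1+a_2;\ \dots;\ a_1+a_2+\dots+a_s],\\
\matB_s[a_1;\dots;a_s]&=[a_1;\ a_1+a_2;\ \dots;\ a_1+a_s].
\end{align*}
Thus $\matL_s$ scans a column, and $\matB_s$ adds its first entry to each of the others.

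Cut $\x$ into \emph{blocks} of $s$ consecutive entries, the last possibly shorter, and let $\z$ be the result of scanning each block separately. The totals of the full blocks are $z_s,z_{2s},\dots$, so
\begin{equation}\label{eq:key}
y_i=(z_s+z_{2s}+\dots+z_{qs})+z_i\qquad\text{for } qs<i\le(q+1)s,
\end{equation}
where the bracket is empty if $q=0$. Algorithm~\ref{alg:scan} evaluates~\eqref{eq:key} directly when $n<s^2$, and otherwise obtains the brackets recursively. Within a round, all reads precede all writes. Positions beyond $n$ are read as zero and are never written.

\begin{algorithm}[ht]
\caption{Block recursion with a direct finish}\label{alg:scan}
\begin{algorithmic}[1]
\Procedure{Scan}{$x_1,\dots,x_n$}
\State $\z\gets$ the result of applying $\matL_s$ to every block of $\x$ \Comment{Local round}
\If{$n\ge s^2$}
  \State $m\gets\lfloor n/s\rfloor$ and $\w\gets\textsc{Scan}(z_s,z_{2s},\dots,z_{ms})$
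  \State \textbf{for} $q=1,\dots,m$ \textbf{in parallel} \Comment{Carry round}
  \State \quad $[z_{qs};\dots;z_{qs+s-1}]\gets\matB_s[w_q;z_{qs+1};\dots;z_{qs+s-1}]$
\ElsIf{$n>s$}
  \State \textbf{for} $i=1,\dots,n$ \textbf{in parallel}, with $q=\lceil i/s\rceil-1$ \Comment{Direct round}
  \State \quad $z_i\gets$ the last entry of $\matL_s[z_s;z_{2s};\dots;z_{qs};z_i]$
\EndIf
\State \Return $\z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

For example, take $s=3$ and an input of $22$ ones. The inner call receives seven totals equal to $3$, and its local round gives $[3;6;9;3;6;9;3]$. Its direct round finds all of $\w$, including $w_7=9+9+3=21$. The outer carry round then finishes the scan, with $y_{22}=21+1$. This takes four rounds, whereas recursing down to a single block would take five.

\subsection{Analysis}\label{sec:analysis}

\begin{lemma}\label{lem:scan}
For $n\ge s\ge2$, Algorithm~\ref{alg:scan} returns the scan of $\x$ in depth at most $2\lfloor\log_s n\rfloor$. It performs at most $11n/s^2$ multiplications if $n\ge s^2$, and at most $s+1$ otherwise.
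\end{lemma}

\begin{proof}
\emph{Correctness.} We use induction on $n$. If $n=s$, the local round is the whole scan. If $s<n<s^2$, then $q\le s-1$ in~\eqref{eq:key}. The $q+1$ summands thus fit in one column, and the direct round computes $y_i$. If $n\ge s^2$, then $s\le m<n$, and induction gives $w_q=z_s+\dots+z_{qs}=y_{qs}$. By~\eqref{eq:key}, the carry round writes $y_i$ at every position $i\le n$ with $qs\le i<(q+1)s$ and $1\le q\le m$. These are the positions $s,\dots,n$, and those below $s$ were already correct.

\emph{Depth.} Put $k=\lfloor\log_s n\rfloor$. Successive calls have lengths $n_j=\lfloor n/s^j\rfloor$, and $n_j\ge s^2$ exactly when $j\le k-2$. So there are $k$ calls, numbered $0,\dots,k-1$, and each contributes at most two rounds.

\emph{Multiplications.} A call with $j\le k-2$ has at most $\lceil n_j/s\rceil$ columns in each round. It therefore performs at most $2\lceil n_j/s^2\rceil\le4n/s^{j+2}$ multiplications, because $\lceil a\rceil\le2a$ for $a\ge1$. The last call has $s\le n_{k-1}<s^2$ and performs at most $1+\lceil n_{k-1}/s\rceil$ multiplications. This number is at most $s+1$, which settles $k=1$. It is also at most $3n_{k-1}/s\le3n/s^k$, so for $k\ge2$ the total is at most
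\[
\frac{4n}{s^2}\Bigl(1+\frac1s+\frac1{s^2}+\cdots\Bigr)+\frac{3n}{s^k}\le\frac{11n}{s^2}.
\]
\qed
\end{proof}

To pass to running time, we merge the multiplications assigned to a unit into one rectangular product, as~\cite{zm} does for a single unit.

\begin{theorem}\label{thm:main}
Let $s\ge2$ be fixed. For every $n\ge s$, Algorithm~\ref{alg:scan} computes the scan in depth at most $2\lfloor\log_s n\rfloor$ with $\OO(n/s^2)$ multiplications. In the $(s^2,\ell)$-TCU model it takes $\OO(n+\ell\log_s n)$ time on one unit, and
\[
\OO\bigl(n/p+(s^2+\ell)\log_s n\bigr)
\]
time on $p$ units. In particular, it satisfies~\eqref{eq:zm}. For $n\ge s^2$, all hidden constants are absolute.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scan}, the algorithm is correct, has depth $D\le2\lfloor\log_s n\rfloor$, and performs $M=\OO(n/s^2)$ multiplications. The constant is $11$ for $n\ge s^2$, and depends only on $s$ for the finitely many shorter lengths.

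Consider a round with $b$ multiplications, and give each unit at most $\lceil b/p\rceil$ of them. They share their left factor, so a unit can place its right factors side by side and make one call, of cost $\OO(s^2\lceil b/p\rceil+\ell)$. Summing over the rounds gives $\OO(s^2M/p+(s^2+\ell)D)$. For $p=1$ there is no rounding, and the sum is $\OO(s^2M+\ell D)$.
\qed
\end{proof}

\subsection{Specialize Algorithm~\ref{alg:scan} to Powers of $s$}\label{sec:powers}

The main result is now proved. If $n=s^k$, the direct round never occurs, and unrolling the recursion gives \textsc{MatMulScan} (Appendix~\ref{app:unroll} matches the indices). The next statement therefore contains Lemma~1 and Theorem~1 of~\cite{zm}.

\begin{corollary}\label{cor:powers}
Let $s\ge2$ be fixed and $n=s^k$ with $k\ge1$. Then Algorithm~\ref{alg:scan} has depth $2k-1$ and takes $\OO(n+\ell k)$ time on one unit. It performs at most $\lceil\frac{2n}{s(s-1)}\rceil$ multiplications, which amount to at most $n(1+s/2)+\OO(s^3)$ scalar additions.
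\end{corollary}

\begin{proof}
The time bound is part of Theorem~\ref{thm:main}. The last call has length $s$, so it has one round and one multiplication. Each call $j\le k-2$ has two rounds of $s^{k-j-1}$ columns. Hence the depth is $2k-1$, and the number of multiplications is
\[
1+2\sum_{j=0}^{k-2}s^{k-j-2}=1+\frac{2(n-s)}{s(s-1)},
\]
an integer smaller than $1+\frac{2n}{s(s-1)}$. Each of $\matL_s$ and $\matB_s$ is applied to at most $s^{k-1}+\dots+1<n/(s-1)$ columns, at a cost of $s(s-1)/2$ and $s-1$ additions per column, respectively. The $s-1$ zero columns that fill up the last call's multiplication add $\OO(s^3)$.
\qed
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The constant $11$ was chosen for brevity. Using $\lceil a\rceil\le a+1$ for the first $k-1$ calls in Lemma~\ref{lem:scan}, and the bound $s+1$ for the last, gives at most $\frac{2n}{s(s-1)}+2k+s-1$ multiplications for every $n\ge s$. The corresponding count in~\cite[Section~2.2]{zm} is $\lceil\frac{4n}{s(s-1)}\rceil+\OO(s\log_s^2n)$.

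The direct round copies each block total into fewer than $s^2$ columns. This requires nothing new of the model, since the last stage of the general construction in~\cite{zm} also copies one value into many columns. If concurrent reads are allowed, charging each unit constant time per entry that it loads or stores leaves Theorem~\ref{thm:main} unchanged.

The proof never subtracts or reorders summands. It thus applies to any associative operation, with an adjoined identity in place of zero, provided that the unit evaluates a $0/1$ row by combining the selected entries in order.

\section{Related work}\label{sec:related}

\begin{table}[ht]
\centering
\small
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
 & \textbf{Zouzias--McColl~\cite{zm}} & \textbf{Theorem~\ref{thm:main}}\\
\midrule
Depth & $2k$, argued for large $n$ & $2k$, for all $n\ge s$\\
Multiplications & $\OO(n/s^2)$ & $\OO(n/s^2)$\\
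Time, one unit & $\OO(n+s\ell k^2)$ & $\OO(n+\ell k)$\\
Time, $p$ units & $\OO(n(1+\ell/s^2)/p+(s^2+\ell)k)$ & $\OO(n/p+(s^2+\ell)k)$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Upper bounds for general lengths, with $s$ fixed and $k=\lfloor\log_s n\rfloor$.}\label{tab:compare}
\end{table}

The closest work is~\cite{zm}, and Table~\ref{tab:compare} compares the bounds. The local and carry rounds are taken from that paper, whose appendix uses their recursive form to prove correctness on powers of $s$. They form a radix-$s$ version of the Brent--Kung circuit~\cite{bk}.

The identity~\eqref{eq:key} is standard, and the direct round also has precedents. It can be viewed as a radix-$s$ level of Sklansky's circuit~\cite{sklansky}, and the idea of placing a shallow but larger prefix circuit inside size-reducing levels goes back to Ladner and Fischer~\cite{lf}. Dakkak et al.~\cite{dakkak} evaluate~\eqref{eq:key} on a tile of $s^2$ entries with three multiply-accumulate operations; our direct round uses more multiplications but needs no accumulation. In the multi-core scan of Wr\'oblewski, Gottardo and Zouzias~\cite{ascend}, each vector core sums the preceding block totals for itself, a similar use of redundant work. What the present note adds is the observation that one such round, at the bottom of the recursion, meets the depth and multiplication bounds together and makes the general-length construction of~\cite{zm} unnecessary.

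Block decompositions like~\eqref{eq:key} appear in matrix form in the work of Secrieru et al.~\cite{swr} on linear recurrences. Sobczyk, Sorrentino and Zouzias~\cite{segmented} study segmented scans in a model that also has a vector unit, and Sobczyk and Zouzias~\cite{kronecker} derive prefix circuits from Kronecker products. These last two papers are cited from memory, and we have not compared their proofs with ours.

\section{Conclusion \& Future Work}\label{sec:conclusion}

Stopping the block recursion below length $s^2$, and spending one column on each remaining output, proves the scan bounds of Zouzias and McColl for fixed $s$ and all $n\ge s$. Our analysis is confined to the TCU model. Whether the round saved outweighs the extra copying on real hardware remains to be measured.

\appendix
\section{Appendix: Unrolling Algorithm~\ref{alg:scan}}\label{app:unroll}

Let $n=s^k$. With positions numbered from one, \textsc{MatMulScan}~\cite[Algorithm~1]{zm} consists of two loops:
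\begin{enumerate}
\item For $t=0,\dots,k-1$, apply $\matL_s$ to consecutive groups of $s$ among the entries at positions $s^t,2s^t,3s^t,\dots$
\item For $t=k-1,\dots,1$, apply $\matB_s$ to consecutive groups of $s$ among the entries at positions $s^t,\ s^t+s^{t-1},\ s^t+2s^{t-1},\dots$, padding the last group with zeros.
\end{enumerate}
Run Algorithm~\ref{alg:scan} in place, storing $w_q$ over $z_{qs}$. Call $j$ then works on the positions $s^j,2s^j,\dots,n$, and its local round is iteration $t=j$ of the first loop. For $j\le k-2$, its carry round starts at position $s^{j+1}$ with stride $s^j$, and so is iteration $t=j+1$ of the second loop. The local rounds run in increasing order of $j$, followed by the carry rounds in decreasing order. The two algorithms therefore perform the same rounds in the same order.

\end{document}
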